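\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\title{One Unit per Step:\\ A Short Proof that Caterpillar of Thoughts Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time search with a language model can be viewed as sampling from a Markov
chain in which every state seen so far remains available as a starting point.
Azarmehr, Behnezhad, and Ghafari proved that a target state is reached fastest,
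in expectation, by always sampling from the best state seen so far. Their proof
is an induction over all sets of states.

We give a shorter proof with no induction. Define the \emph{drop} of a step as
the amount, if any, by which the optimal hitting time of the new state is lower
than that of its parent. We show, directly from the definition of the optimum,
that a step from any non-target state that can reach the target has expected
drop exactly one. The theorem follows by adding up the drops. The only tools
are linearity of expectation and telescoping sums.
\end{abstract}

\section{Introduction}

Search procedures for large language models, such as Tree of Thoughts
\citep{tot}, store partial solutions and decide adaptively which one to extend.
\citet{cat} study these procedures as Markov chains with rewinding
\citep{rewinding}. Their main theorem says that storing one well-chosen partial
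solution is enough to reach a target with the fewest samples in expectation.

The difficulty is to rule out that an algorithm gains by interleaving work on
several states. The original proof does so by assigning an optimal cost to every
\emph{set} of states, and comparing it by induction with a second optimum, taken
over non-branching algorithms. The theorem mentions neither quantity.
\emph{Can it be proved from the optimal costs of single states alone?}

\subsection{Our Contributions}

\paragraph{The Optimal Algorithm:}
The \emph{value} $\OPT(x)$ of a state $x$ is the infimum, over all rewinding
algorithms started at $x$, of the expected number of steps to obtain the target
$z$. Algorithm~\ref{alg:cat}, due to \citet{cat}, holds one state and replaces
it whenever it draws a state of smaller value. Rejected states are never
extended, so the explored tree is a path with leaves attached: a caterpillar.

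\begin{algorithm}[h]
\caption{Caterpillar of Thoughts \citep{cat}}
\label{alg:cat}
\begin{algorithmic}
\STATE $x^* \gets x_0$
\WHILE{$x^* \neq z$}
  \STATE draw $g \sim P(x^*,\cdot)$
  \STATE \textbf{if} $\OPT(g) < \OPT(x^*)$ \textbf{then} $x^* \gets g$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~1.1]{cat}}]\label{thm:main}
For every initial state $x_0$, the expected number of steps taken by
Algorithm~\ref{alg:cat} equals $\OPT(x_0)$.
\end{theorem}

\paragraph{A Short Proof:}
Our contribution is a new proof of this theorem. It rests on one identity: for
every $x \neq z$ of finite value,
\[
\sum_{y} P(x,y)\,\max\{\OPT(x)-\OPT(y),\,0\} = 1 .
\]
The left side is the expected \emph{drop} of a step from $x$. It is at most $1$,
since otherwise drawing once and keeping the better state would beat the
optimum. It is at least $1$, since a run from $x$ must collect a total drop of
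$\OPT(x)$, no step collects more than $1$ in expectation, and the first step has
to be taken from $x$. A shortfall in that step could never be made up. Finally,
Algorithm~\ref{alg:cat} lowers $\OPT(x^*)$ by exactly the drop of each step, so
it takes $\OPT(x_0)$ steps in expectation.

Section~\ref{sec:proof} gives the complete argument, which uses no outside
result. Trading the cost of a sample for an expected positive part is an idea of
\citet{kww}. Appendix~\ref{sec:related} describes this and other earlier work,
including the closely related routing theorem of \citet{lott}.

\paragraph{Further Consequences:}
The structural statements through which \citet{cat} reach the theorem now follow
from the same count (Section~\ref{sec:sets}). So does their bound for a variant
that ignores small improvements (Section~\ref{sec:massive}).

\section{Preliminaries}

\paragraph{The Formal Model:}
Fix a Markov chain $M=(\Omega,P)$ and a target $z\in\Omega$. In \citet{cat} the
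set $\Omega$ is finite. Everything below also holds for countable $\Omega$.

\begin{definition}[Rewinding Algorithms]
A rewinding algorithm begins with a state $x_0$. In step $t=0,1,\dots$ it selects
a \emph{parent} $a_t$ among $x_0,\dots,x_t$, using the history and possibly its
own randomness. It then receives a state $x_{t+1}$ whose law, given everything
so far, is $P(a_t,\cdot)$. It stops at time $\tau=\inf\{t: x_t=z\}$, which may
be infinite. Joining each new state to its parent gives the \emph{explored tree}.
\end{definition}

\begin{definition}[Values]
The value $\OPT(x)\in[0,\infty]$ is the infimum of $\E[\tau]$ over all rewinding
algorithms with $x_0=x$. A state $x$ is \emph{active} if $x\neq z$ and
$\OPT(x)<\infty$.
\end{definition}

We do not assume that the infimum is attained. Clearly $\OPT(z)=0$, and
$\OPT(x)\ge1$ for $x\neq z$. Hence Algorithm~\ref{alg:cat} accepts $z$ as soon
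as it is drawn, and halts exactly at time $\tau$. Also, if a path of
positive-probability transitions leads from $x$ to $z$, then $\OPT(x)<\infty$:
retry each transition until it occurs.

\section{Fully Observable Markov Chains}

\subsection{Optimal Algorithm}\label{sec:proof}

We first define the quantity that the proof counts.

\begin{definition}[Drops]
A step that draws $y$ from the parent $x$ has \emph{drop}
\[
d(x,y)=
\begin{cases}
\OPT(x)-\OPT(y) & \text{if } \OPT(y)<\OPT(x)<\infty,\\
0 & \text{otherwise.}
\end{cases}
\]
Let $\mu(x)=\sum_y P(x,y)\,d(x,y)$ be the expected drop of a step from $x$, and
let $D=\sum_{t<\tau}d(a_t,x_{t+1})$ be the total drop of a run.
\end{definition}

Drops are nonnegative, and both the event $\{t<\tau\}$ and the parent $a_t$ are
determined before $x_{t+1}$ is drawn. Taking expectations term by term therefore
gives, for every algorithm,
\begin{equation}\label{eq:sum}
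\E[D]=\E\Bigl[\,\sum_{t<\tau}\mu(a_t)\Bigr].
\end{equation}

\begin{lemma}\label{lem:unit}
Every active state $x$ has $\mu(x)=1$.
\end{lemma}

\begin{proof}
Starting at $x$, one may draw a single state $y$, and then run an algorithm that
is within $\epsilon$ of optimal for whichever of $x$ and $y$ has the smaller
value. Letting $\epsilon\to0$,
\[
\OPT(x)\le 1+\sum_y P(x,y)\min\{\OPT(x),\OPT(y)\} = 1+\OPT(x)-\mu(x).
\]
Thus $\mu\le1$ at every active state. At all other states $\mu=0$.

Now take any algorithm that starts at $x$ and has $\E[\tau]<\infty$. Almost
surely, its explored tree contains a path of positive-probability transitions
from $x$ to $z$. The values along this path are finite, start at $\OPT(x)$, and
end at $0$. So the drops on this path alone sum to at least $\OPT(x)$. The first
parent is $a_0=x$, and each of the other $\tau-1$ parents has $\mu\le1$. By
\eqref{eq:sum},
\[
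\OPT(x)\le\E[D]\le\mu(x)+\E[\tau]-1 .
\]
Since $\E[\tau]$ can be arbitrarily close to $\OPT(x)$, we get $\mu(x)\ge1$.
\end{proof}

We can now prove the main theorem.

\begin{restated}
For every initial state $x_0$, the expected number of steps taken by
Algorithm~\ref{alg:cat} equals $\OPT(x_0)$.
\end{restated}

\begin{proof}
By the definition of $\OPT$, it suffices to show $\E[\tau]\le\OPT(x_0)$, and we
may assume that $x_0$ is active. Each step of Algorithm~\ref{alg:cat} lowers the
nonnegative number $\OPT(x^*)$ by exactly the drop of that step. Hence every
parent is active, and $D\le\OPT(x_0)$ whether or not the run ends. By
Lemma~\ref{lem:unit} and \eqref{eq:sum},
\[
\E[\tau]=\E[D]\le\OPT(x_0).\qedhere
\]
\end{proof}

\subsection{Arbitrary Histories and the Recursion}\label{sec:sets}

The proof of Theorem~\ref{thm:main} is complete. We next recover Theorem~3.3 and
Corollaries~3.4 and~3.5 of \citet{cat}. For a history $X$, let $\OPT(X)$ be the
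infimum of the expected number of further steps needed to obtain $z$. An
algorithm is \emph{non-branching} if each of its parents is the previous parent
or the newest state, as is the case for Algorithm~\ref{alg:cat}.

\begin{corollary}
Let $S$ be the set of states in a history $X$. Then
$\OPT(X)=\min_{x\in S}\OPT(x)$, and a non-branching algorithm started at a
minimizer attains this cost.
\end{corollary}

\begin{proof}
Call the minimum $m$. By Theorem~\ref{thm:main}, running
Algorithm~\ref{alg:cat} from a minimizer costs $m$. Conversely, take a
continuation of finite expected length. Almost surely, its new steps contain a
path from some state of $S$ to $z$, so their total drop is at least $m$. Apply
\eqref{eq:sum} to the new steps. Since $\mu\le1$, their expected number is at
least $m$.
\end{proof}

\begin{corollary}
Let $x$ be active and let $L=\{y:\OPT(y)<\OPT(x)\}$. Then $P(x,L)>0$ and
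\[
\OPT(x)=\frac{1+\sum_{y\in L}P(x,y)\OPT(y)}{P(x,L)} .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:unit} reads $P(x,L)\OPT(x)-\sum_{y\in L}P(x,y)\OPT(y)=1$.
\end{proof}

\section{Massive Markov Chains}\label{sec:massive}

To handle chains whose values can only be estimated, \citet{cat} analyze a
variant of Algorithm~\ref{alg:cat} that ignores small improvements. Their bound
for it (their Lemma~4.3) has a separate proof by induction. It is the case
$c=\epsilon/(1+\epsilon)$ of the following consequence of Lemma~\ref{lem:unit}.

\begin{corollary}
Let $0\le c<1$, and change the test in Algorithm~\ref{alg:cat} to
$\OPT(g)<\OPT(x^*)-c$. The resulting algorithm has
$\E[\tau]\le\OPT(x_0)/(1-c)$.
\end{corollary}

\begin{proof}
We may assume that $x_0$ is active, and then so is every parent. The target
always passes the test, because $c<1$. A step with drop $d$ lowers $\OPT(x^*)$
by $d$ if $d>c$ and by $0$ otherwise, so by at least $d-c$ in either case. By
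Lemma~\ref{lem:unit}, the expected decrease given the past is at least $1-c$.
The decreases are nonnegative and sum to at most $\OPT(x_0)$. Taking
expectations term by term gives $(1-c)\E[\tau]\le\OPT(x_0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Azarmehr et~al.(2026a)]{cat}
A.~Azarmehr, S.~Behnezhad, and A.~Ghafari.
Caterpillar of Thoughts: The optimal test-time algorithm for large language
models. arXiv:2603.22784, 2026.

\bibitem[Azarmehr et~al.(2026b)]{rewinding}
A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and M.~Sudan.
Markov chains with rewinding. arXiv:2602.16028, 2026.

\bibitem[Dumitriu et~al.(2003)]{golf}
I.~Dumitriu, P.~Tetali, and P.~Winkler.
On playing golf with two balls.
\emph{SIAM Journal on Discrete Mathematics}, 16(4):604--615, 2003.

\bibitem[He and Yao(2001)]{heyao}
J.~He and X.~Yao.
Drift analysis and average time complexity of evolutionary algorithms.
\emph{Artificial Intelligence}, 127(1):57--85, 2001.

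\bibitem[Janson and Peres(2010)]{jp}
S.~Janson and Y.~Peres.
Hitting times for random walks with restarts. arXiv:1005.4275, 2010.

\bibitem[Kleinberg et~al.(2016)]{kww}
R.~Kleinberg, B.~Waggoner, and E.~G. Weyl.
Descending price optimally coordinates search.
In \emph{ACM Conference on Economics and Computation}, 2016.
Full version: arXiv:1603.07682.

\bibitem[Laufer et~al.(2010)]{anypath}
R.~Laufer, H.~Dubois-Ferri\`ere, and L.~Kleinrock.
Polynomial-time algorithms for multirate anypath routing in wireless multihop
networks. arXiv:1010.6166, 2010.

\bibitem[Lott and Teneketzis(2006)]{lott}
C.~Lott and D.~Teneketzis.
Stochastic routing in ad-hoc networks.
\emph{IEEE Transactions on Automatic Control}, 51(1), 2006.

\bibitem[Weber(1992)]{weber}
R.~Weber.
On the Gittins index for multiarmed bandits.
\emph{Annals of Applied Probability}, 2(4):1024--1033, 1992.

\bibitem[Weiss(1988)]{weiss}
G.~Weiss.
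Branching bandit processes.
\emph{Probability in the Engineering and Informational Sciences},
2(3):269--278, 1988.

\bibitem[Weitzman(1979)]{weitzman}
M.~L. Weitzman.
Optimal search for the best alternative.
\emph{Econometrica}, 47(3):641--654, 1979.

\bibitem[Yao et~al.(2023)]{tot}
S.~Yao, D.~Yu, J.~Zhao, I.~Shafran, T.~L. Griffiths, Y.~Cao, and K.~Narasimhan.
Tree of Thoughts: Deliberate problem solving with large language models.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\end{thebibliography}

\appendix

\section{Comparison to Related Work}\label{sec:related}

\paragraph{The Original Proof:}
The argument of \citet{cat} is the only earlier proof we know that is written
for this model. It has four stages. A coupling reduces histories to sets of
states (their Lemma~3.1). A downward induction on these sets, which fixes an
optimal algorithm and splits into two cases, equates the optimum of each set
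with a non-branching optimum (Theorem~3.3). The relevant starting state is
identified as a minimizer (Corollary~3.4). Lastly, an induction along the run
shows that the algorithm holds a minimizer. Section~\ref{sec:proof} needs no
coupling, no values of sets, no second optimum, and no prior existence of an
optimal algorithm. It also does not use the finiteness of $\Omega$, which the
downward induction needs for its base case.

\paragraph{Routing and Index Policies:}
\citet{lott} consider a packet that may be retransmitted by any node that has
received it. They show that a fixed priority order on the nodes is optimal, and
compute it by a Dijkstra-like procedure; see also \citet{anypath}. Rewinding
corresponds to unit-cost transmissions that each reach one random node, so their
result is a close precursor of Theorem~\ref{thm:main}. Index policies are also
optimal for branching bandits \citep{weiss}, and for choosing which of several
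Markov chains to advance toward a target \citep{golf}. \citet{jp} estimate the
index of the latter problem by martingale methods.

To prove Theorem~\ref{thm:main} along these lines, one constructs a candidate
index, for instance by a Dijkstra-like procedure or from an auxiliary
optimization problem. One then verifies that the resulting policy is optimal,
and identifies the index with $\OPT$. Our proof works with $\OPT$ from the
start, so the construction and the identification disappear. What remains of the
verification is a sum along one path of the explored tree.

\paragraph{Pandora's Box and Drift:}
The equation $\mu(x)=1$ has the form of the reservation-price equation of
\citet{weitzman}. Using such an equation to replace the cost of each sample by
an expected positive part is the method of \citet[Lemma~1]{kww}, who build on
\citet{weber}. Equation~\eqref{eq:sum} is the usual computation behind Wald's
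identity, and passing from a unit expected decrease to a hitting-time bound is
the additive drift argument \citep{heyao}. We claim none of these devices.

In Pandora's problem, each reservation price is \emph{defined} by its equation.
Here the function $\OPT$ is already given, and the whole difficulty is to show
that it solves the equations. The step we believe to be new is the second half
of Lemma~\ref{lem:unit}: because the first parent is forced, the easy inequality
$\mu\le1$, known at all states, implies its own reverse.

\end{document}
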